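# Lower Bounds on the Efficiency of Network Topologies Formed by Self-interested Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who steers self-interested agents towards a topology may give up social welfare. In the model of Dhamal and Narahari, the bipartite Turán graph asymptotically keeps at least half of the optimal welfare, and the $k$-star at least a $1/k$ fraction. We ask how much any other topology can lose, assuming that a direct link is worth more than its cost. We prove that every pairwise stable network on $n$ nodes whose diameter is not three has at least the welfare of the bipartite Turán graph. This holds for every decay of benefits with distance, exactly in the absence of intermediation rents and up to $O(n)$ in their presence. We determine the parameters for which diameter three is a true exception. The worst efficiency over all parameters is $(1+o(1))\sqrt{8/n}$, and $k$-stars attain it asymptotically. Without rents, we prove two more results. The guarantee of $1/2$ is sharp at diameters two, four and five, and tends to $2/3$ as the diameter grows. Also, no topology that is formed uniquely from a single node, for all $n$, has less welfare than the bipartite Turán graph.

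## 1 Introduction

Agents in a network pay for their links and benefit from the agents they can reach. Each agent weighs only its own costs and benefits, so a network that nobody wishes to change may serve the group poorly. Two standard notions express this tension. Let $u_x(g)$ be the utility of node $x$ in network $g$.

**Definition 1** [11]. A network is *pairwise stable*, or simply *stable*, if no node gains by deleting one of its links, and every missing link that would strictly benefit one end would strictly hurt the other.

**Definition 2.** The *welfare* of $g$ is $W(g)=\sum_x u_x(g)$. Its *efficiency* $\eta(g)$ is $W(g)$ divided by the largest welfare of a network on the same nodes.

### 1.1 Motivation

Dhamal and Narahari [6, 7] give conditions under which agents who enter one at a time form a prescribed topology. Their stars and complete graphs are efficient. For large networks, the efficiencies of their bipartite Turán graph and $k$-star tend to

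$$\frac12+\frac{b_1-c}{2b_2}\qquad\text{and}\qquad \frac1k+\Big(1-\frac1k\Big)\frac{b_3}{b_2},$$

respectively. Here $b_i$ is the benefit from a node at distance $i$, and $c$ is the cost of a link. A $k$-star is a clique of $k$ centers among which the other nodes are divided evenly as leaves.

The only topologies on their list that can fall below one half are the $k$-stars with $k\ge3$. These are also the only ones that they grow from a prepared base graph. We ask whether this pattern is an accident of their examples or a law of the model.

### 1.2 Relevant Work

Jackson and Wolinsky [11] introduced the connections model, in which $b_i=\delta^i$. Bloch and Jackson [2] consider general decay with distance. Rents paid to essential nodes come from Goyal and Vega-Redondo [10]. The welfare results in [6] and its extended version [7] concern the particular topologies listed above.

The closest work on worst-case welfare is by Baumann and Stiller [1]. For geometric decay, they obtain an exact price of anarchy by counting the links of stable graphs, in the cost range where those graphs have diameter two. We claim no novelty for the diameter-two case without rents. Corbo and Parkes [4] and Demaine et al. [5] study bilateral link formation with costs linear in distance. They bound ratios of social costs, which is a different measure from ours.

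In Lemma 2, we charge a link to a pair of nodes having a unique common neighbor. This idea comes from the study of diameter-critical graphs [3, 9]. The averaging step in that lemma is the one behind the friendship paradox [8].

### 1.3 Contributions of the Paper

All results assume $c<b_1$.

- The bipartite Turán graph is a welfare floor for stable networks of every diameter other than three. With rents, this holds up to $O(n)$ (Theorem 1).
- Large stable networks fall a constant fraction below this floor exactly when the parameters lie in an explicit window. We find the worst limiting efficiency in that window for every rent level (Theorem 2).
- Over all parameters, the worst efficiency is $(1+o(1))\sqrt{8/n}$, so $k$-stars are asymptotically the worst stable networks (Theorem 3).
- Without rents, the floor is sharp at diameters four and five, and the guarantee rises to $2/3$ for large diameters (Theorem 4).
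- Without rents, every topology formed uniquely from a single node respects the floor, even at diameter three (Theorem 5).

Without rents, the worst efficiency of large stable networks over all parameters therefore depends on the diameter $D$ as follows.

| $D$ | 2 | 3 | 4 | 5 | $D\to\infty$ |
|---|---|---|---|---|---|
| Worst efficiency | $1/2$ | $\sim\sqrt{8/n}$ | $1/2$ | $1/2$ | $2/3$ |

## 2 The Recursive Model of Network Formation

We use the model of [6]. An entrant links to a target $t$ that maximizes its utility net of the fee $c_0d_t$, where $d_t$ is the degree of $t$. It enters only if this net utility is positive.

Nodes then move in random order. A mover adds or deletes one link as a myopic best response, provided that it strictly gains. A proposed link is accepted if the partner does not lose. The next entrant arrives once the network is stable.

**Definition 3.** A topology $(g_n)_{n\ge1}$ is *formed uniquely from a single node* if the process started from one node reaches every size, and its stable $n$-node network is isomorphic to $g_n$ for every order of moves and every resolution of ties.

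### 2.1 Utility Model

Let $b_1>b_2>\dots>0$ and $0\le\gamma<1$, and put $a=b_1-c$. Write $l(x,w)$ for distance. A third node is *essential* for a connected pair if it separates that pair. Let $E(x,w)$ be the set of such nodes.

For nonadjacent $x,w$, define $v_g(x,w)$ to be $b_{l(x,w)}$ if $E(x,w)$ is empty, and $(1-\gamma)b_{l(x,w)}$ otherwise. It is zero if there is no path. Then

$$u_x(g)=a\,d_x+\sum_{w:\,l(x,w)\ge2}v_g(x,w)+\sum_{\{y,z\}:\,x\in E(y,z)}\frac{2\gamma\, b_{l(y,z)}}{|E(y,z)|}.$$

The last sum is the *bridging benefit* of $x$. As in [6], the one-time entry fee is left out of welfare. Rents are transfers, so if $p_i$ counts unordered pairs at distance $i$, then

$$W(g)=2ap_1+2\sum_{i\ge2}b_ip_i.$$

### 2.2 Effect of Adding a Link

Write $\Delta(x,y)=u_x(g+xy)-u_x(g)$. We say that $x$ *declines* $y$ if $\Delta(x,y)\le0$. In a stable network, at least one end of every missing link declines the other.

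**Lemma 1.** *Let $xy\notin g$, and let $S$ be any set of non-neighbors of $x$ other than $x$ and $y$. Then*
$$\Delta(x,y)\ge a-v_g(x,y)+\sum_{w\in S}\big(v_{g+xy}(x,w)-v_g(x,w)\big).$$

*Proof.* For a pair already connected, adding a link neither increases the distance nor creates an essential node. Hence the omitted indirect benefits do not fall. Removing $x$ from $g$ or from $g+xy$ gives the same graph, so $x$ stays essential for every pair for which it was essential. Each such pair pays it at least as much as before. ∎

If $a\le0$, the second node does not enter. If $a>0$, Lemma 1 shows that stable networks are connected. It also shows that they are complete when $a>b_2$, and have diameter at most two when $a=b_2$. In both cases they are efficient.

**From now on, $0<a<b_2$.** The star is then optimal, with welfare $b_2n(n-1)-2(b_2-a)(n-1)$. Put

$$\tau=\frac{a+b_2}{2},\qquad \tau'=\frac{a+2b_2}{3}.$$

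We say that the parameters lie in the *window* if $a\le b_3<\tau$.

## 3 Lower Bounds on Efficiency

### 3.1 The Bipartite Turán Graph as a Floor

Let $T_n=K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$. Its efficiency tends to $\tau/b_2$.

**Theorem 1.** *Let $g$ be stable, with $n\ge2$ nodes and diameter $D$. Suppose that $D\ne3$, or that the parameters lie outside the window. Then*
$$W(g)\ge\tau n(n-1)-3n(b_2-a),\qquad \eta(g)\ge\frac12+\frac{b_1-c}{2b_2}-\frac3{n-1}.$$
*If also $\gamma=0$, then $W(g)\ge W(T_n)$.*

The proof offsets links against pairs at distance two, and pairs at distance $D$ against pairs at distance $D-1$.

**Lemma 2.** *Every stable network has $p_2\ge p_1-3n$. If $\gamma=0$, then $p_2\ge p_1-\lfloor n/2\rfloor$.*

*Proof.* Call a link *fragile* if it lies on a cycle and its deletion leaves its ends separated by a third node.

**There are at most $2n$ fragile links.** Take an ear decomposition of a 2-connected block with $s$ nodes, and discard the ears that are single links. A 2-connected spanning subgraph with at most $2s-3$ links remains. No discarded link is fragile. The claim follows because $\sum(s-1)=n-1$ over all blocks.

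**Links in triangles have private neighbors.** Suppose that $x$ is not a cut node, and that $xz$ is a non-fragile link in a triangle. We claim that some node $w_z$ at distance two from $x$ has $z$ as its only common neighbor with $x$.

Otherwise, every shortest path $x,z,w,\dots$ can be rerouted around $z$. Deleting $xz$ then moves $z$ to distance two and changes no other distance from $x$. It creates no essential node, and $x$ has no bridging benefit before or after. So $x$ gains $b_2-a>0$, a contradiction.

**Pairs within a block.** Let $C$ be the set of cut nodes, and let $h=g-C$ have $m$ links and degrees $d'$. For $x\in h$, let $f_x$ count the fragile links at $x$. Let $r_x$ count the nodes at distance two from $x$ in its block.

Fix a neighbor $y$ of $x$ in $h$, and consider the other neighbors $z$ of $y$ in $h$. If $z$ is not adjacent to $x$, count $z$. If $xz$ is a non-fragile link, count $w_z$. The nodes $w_z$ are distinct, and none is adjacent to $y$. All counted nodes lie in the block of $x$, because neither $y$ nor $z$ is a cut node. Hence $r_x\ge d'_y-1-f_x$.

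Averaging over $y$ and summing over $x$ gives

$$\sum_x r_x\ge\sum_{xy\in h}\Big(\frac{d'_x}{d'_y}+\frac{d'_y}{d'_x}\Big)-(n-|C|)-4n\ge 2m-(n-|C|)-4n.$$

So at least $m-(n-|C|)/2-2n$ pairs at distance two share a block.

**Pairs across blocks.** A cut node $x$ separates at least $d_x-1$ pairs of its neighbors. Such a pair shares no block and has $x$ as its only common neighbor. This gives at least $p_1-m-|C|$ further pairs. Adding the two counts proves the first assertion.

If $\gamma=0$, the private neighbor exists for every link in a triangle. The first count then applies to all of $g$, ignoring blocks and fragility. It gives $2p_2\ge2p_1-n$. ∎

**Lemma 3.** *Let $g$ be stable with diameter $D\ge3$. Suppose that $l(x,y)=D$ and $x$ declines $y$.*

1. *We have $a\le b_D$. If $D\ge4$, then $b_{D-1}+b_D\ge2\tau$.*
2. *If $b_D<\tau$, no neighbor of $y$ is at distance $D$ from $x$.*
3. *Let $D\ge4$ and $b_D<\tau$. Suppose that $w\ne y$ is at distance $D$ from $x$ and has a common neighbor $p$ with $y$. Then $p$ separates $w$ from $x$, and does not separate $y$ from $x$.*

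*Proof.* We apply Lemma 1 repeatedly. For every neighbor $p$ of $y$, a shortest path from $x$ to $p$ avoids $y$. Thus $x$ and $p$ lie on a cycle of $g+xy$, and $v_{g+xy}(x,p)=b_2$.

(1) Taking $S=\emptyset$ gives $0\ge a-b_D$. Taking the predecessor of $y$ on a shortest path gives $0\ge a-b_D+b_2-b_{D-1}$.

(2) Such a neighbor would give $\Delta(x,y)\ge a+b_2-2b_D>0$.

(3) By (2), $l(x,p)=D-1$. In $g+xy$, the path $x,y,p,w$ is shortest, and $y$ is not essential for $x,w$. If $p$ is not essential either, then
$$\Delta(x,y)\ge(a-b_D)+(b_2-b_{D-1})+(b_3-b_D)\ge2(\tau-b_D)>0.$$
So $p$ separates $w$ from $x$. If it also separates $y$ from $x$, then
$$\Delta(x,y)\ge a+b_2-b_{D-1}+(1-\gamma)(b_3-2b_D).$$
The right side is affine in $\gamma$ and positive at both $\gamma=0$ and $\gamma=1$. This is again a contradiction. ∎

**Lemma 4.** *If $g$ is stable, $D\ge4$ and $b_D<\tau$, then $p_D\le p_{D-1}$.*

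*Proof.* Choose a neighbor $\pi(y)$ of every node $y$. Orient each pair at distance $D$ as $(x,y)$, with $x$ declining $y$. Set $\varphi(x,y)=\{x,\pi(y)\}$. By Lemma 3(2), this is a pair at distance $D-1$.

Two distinct oriented pairs $(x,y)$ and $(x,y')$ cannot have $\pi(y)=\pi(y')$. Indeed, Lemma 3(3), applied to both, would say that this node both separates and does not separate $y$ from $x$.

Hence a pair $\{x,z\}$ has at most two preimages. If it has two, they are $(x,y)$ and $(z,t)$, with $\pi(y)=z$ and $\pi(t)=x$. In this case we reassign one of them to $\{y,t\}$. It remains to check three facts.

**The pair $\{y,t\}$ is at distance $D-1$.** Its distance is at least $D-1$, since $t$ is adjacent to $x$. Suppose that it is $D$. Each of $y,t$ has a neighbor at distance $D$ from the other, so by Lemma 3(2) neither declines the other. This contradicts stability.

**Different collisions give different pairs.** The pair $\{y,t\}$ determines $\{\pi(y),\pi(t)\}=\{z,x\}$.

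**The pair $\{y,t\}$ is not a value of $\varphi$.** By symmetry, suppose that it equals $\varphi(y,s)$, with $\pi(s)=t$. Then $s\ne x$, because $\{x,y\}$ was oriented as $(x,y)$. The nodes $s$ and $x$ are at distance $D$ from $y$ and share the neighbor $t$. By Lemma 3(3), $t$ separates $x$ from $y$. But a shortest path from $x$ to $z$ avoids $t$, since $l(z,t)=D$, and it extends by the link $zy$. This is a contradiction.

The reassigned map is therefore injective. ∎

*Proof of Theorem 1.* We have the identity

$$W(g)=\tau n(n-1)+(b_2-a)(p_2-p_1)+2\sum_{i=3}^{D}(b_i-\tau)p_i.$$

We claim that the last sum is nonnegative.

- If $D\le2$, it is empty.
- If $D=3$, then $a\le b_3$ by Lemma 3(1). The parameters lie outside the window, so $b_3\ge\tau$.
- If $D\ge4$, Lemma 3(1) gives $b_i\ge\tau$ for $3\le i\le D-1$, and $b_{D-1}-\tau\ge\tau-b_D$. If the last term is negative, Lemma 4 shows that the preceding term offsets it.

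Now apply Lemma 2. The optimal welfare is at most $b_2n(n-1)$, which gives the efficiency bound. For $\gamma=0$, note that $T_n$ has diameter at most two and $p_1-p_2=\lfloor n/2\rfloor$. ∎

### 3.2 Networks of Diameter Three

Dhamal and Narahari show that the family of $k$-stars, for $k\ge3$, can be stable only if $\gamma=0$. One might therefore hope that rents remove the exception at diameter three. They do not.

**Theorem 2.** *Fix any $\gamma\in[0,1)$ and parameters with $b_3<\tau$. Over stable networks with $n\to\infty$,*
$$\liminf\eta=\begin{cases}\tau/b_2&\text{if }a>b_3,\\ b_3/b_2&\text{if }a\le b_3.\end{cases}$$
*Together with Theorem 1, this shows that $\liminf\eta<\tau/b_2$ exactly when the parameters lie in the window.*

For $b_i=\delta^i$ with $\delta\le1/2$, the hypothesis $b_3<\tau$ always holds. The worst limiting efficiency then drops from above $1/2$ to $\delta$ as $c$ reaches $\delta-\delta^3$.

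*Proof.* In a 2-connected network, a node that alters one of its own links has no bridging benefit before or after. Additions create no rents, and rents created by a deletion only hurt the deleter. So a 2-connected network that is stable at $\gamma=0$ is stable for every $\gamma$.

**Case $a>b_3$.** Theorem 1 gives the lower bound. For $n\ge6$, the graph $T_n$ is 2-connected. Adding a link loses $b_2-a$, and deleting one loses $a-b_3$. So $T_n$ is stable.

**Case $a\le b_3$, lower bound.** Theorem 1 handles $D\ne3$. If $D=3$, then Lemma 2 and $b_2-b_3>b_3-a\ge0$ give
$$W(g)=b_3n(n-1)+2(b_2-b_3)p_2-2(b_3-a)p_1\ge b_3n(n-1)-6nb_2.$$

**Case $a\le b_3$, construction.** Take disjoint cliques $L$ and $R$, each of size $m\ge3$. For every $(i,j)\in L\times R$, add a node $w_{ij}$ adjacent to $i$ and $j$. This network is 2-connected and has $n=m^2+2m$ nodes.

Every clique node is within distance two of all nodes. Two added nodes are at distance two if they share an index, and at distance three otherwise. We check stability at $\gamma=0$.

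- A clique node loses $b_2-a$ from any new link.
- A link between two added nodes brings no third node closer to either end. Each end gains at most $a-b_3\le0$.
- Deleting a clique link $ii'$ gains $b_2-a$ for $i$, but moves the $m$ nodes $w_{i'j}$ from distance two to at least three. This is a net loss, since $2(b_2-b_3)>b_2-a$.
- Deleting $iw_{ij}$ puts its ends at distance four. Each end also sees a node move from distance two to three: $j$ for $i$, and any other node of $L$ for $w_{ij}$. Each loses at least $a-b_4+b_2-b_3>0$.

Deletions on the side of $R$ are symmetric. All but $O(m^3)$ pairs are at distance three, so the efficiency tends to $b_3/b_2$. ∎

Our remaining examples are *stretched $k$-stars*. Such a network is a clique of $k\ge3$ centers with pendant paths, called *legs*, attached to the centers. A leg does not include its center.

**Lemma 5.** *Let $\gamma=0$. Consider a stretched $k$-star of diameter $D$ whose longest leg has $h$ nodes. Suppose that each center has at least $(b_2-a)/(b_2-b_3)$ legs. The network is stable in each of these cases:*

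1. *$h=1$ and $a<b_3$;*
2. *$h=2$ and $b_D>\tau$;*
3. *$h\ge3$ and $3(b_D-\tau')>h(b_3-b_D)$.*

*Proof.* Deleting a link on or to a leg loses at least $a$. Deleting a link to another center gains $b_2-a$, but loses at least $b_2-b_3$ for each leg of that center. So no deletion is profitable.

Consider a missing link $xy$, with $x$ no farther from the clique than $y$. Node $x$ is already within distance $1+l(y,z)$ of the center $z$ of $y$. Hence only nodes on the leg of $y$ can come closer to $x$.

Node $y$ contributes at most $a-b_D$ to $\Delta(x,y)$. Each of its neighbors on the leg contributes at most $b_2-b_D$, and each other node on the leg at most $b_3-b_D$. In the three cases, $\Delta(x,y)$ is therefore at most
$$a-b_3,\qquad 2(\tau-b_D),\qquad 3(\tau'-b_D)+h(b_3-b_D),$$
respectively. Each bound is negative. ∎

**Theorem 3.** *Uniformly over all parameters with $c<b_1$, every stable network satisfies*
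$$\eta\ge\big(1-O(n^{-1/4})\big)\sqrt{8/n}.$$
*For $\gamma=0$ and suitable parameters depending on $n$, the $k$-star with $k=\lceil\sqrt{n/2}\rceil$ is stable and has $\eta\le\sqrt{8/n}+O(1/n)$.*

*Proof.* By Theorem 1, we may assume that $D=3$ and $b_3<\tau$. Since $\eta\ge2p_2/n^2$, we may also assume that $p_2\le2n^{3/2}$. Lemma 2 then gives $p_1+p_2=O(n^{3/2})$.

**Almost all nodes form an independent set.** Take a maximal matching with $\nu$ links. By Lemma 3(2), the four pairs between two of these links cannot all be at distance three. Hence $\binom\nu2\le p_1+p_2$, and $\nu=O(n^{3/4})$. The unmatched nodes form an independent set $U$ of size $q=n-O(n^{3/4})$.

**Counting pairs at distance two.** For $x\in U$, let $s_x$ count the nodes of $U$ within distance two of $x$, including $x$. For $z\notin U$, let $e_z$ and $r_z$ count the nodes of $U$ at distances one and two from $z$, respectively.

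If $z$ is adjacent to $x$, then $e_z\le s_x$. Each of the $q-s_x$ remaining nodes of $U$ is at distance exactly two from some neighbor of $x$. Therefore
$$\sum_{z\notin U}r_z\ge\sum_{x\in U}\ \sum_{z\text{ adjacent to }x}\frac{r_z}{e_z}\ge\sum_{x\in U}\frac{q-s_x}{s_x}.$$
Adding the pairs inside $U$ gives
$$p_2\ge\sum_{x\in U}\Big(\frac{s_x-1}{2}+\frac q{s_x}-1\Big)\ge q\Big(\sqrt{2q}-\frac32\Big).$$
This proves the lower bound.

**The example.** Take $b_2=1$, $b_3=2/n$ and $a=1/n$. For large $n$, Lemma 5(1) applies. The $k$-star has $p_2\le kn+n^2/(2k)=\sqrt2\,n^{3/2}+O(n)$. Its welfare is at most $2p_2+2n$, while the optimum is $n^2-O(n)$. ∎

### 3.3 Networks of Larger Diameter

**Theorem 4.** *Let $\gamma=0$.*

1. *Every stable network of diameter $D\ge6$ satisfies $\eta\ge\tau'/b_2-O(1/D+1/\sqrt n)$, with an absolute implied constant.*
2. *Fix $a$, $b_2$, $D\ge4$ and $\varepsilon>0$. Let $\theta=\tau$ if $D\le5$, and $\theta=\tau'$ otherwise. For suitable $b_3,b_4,\dots$, there are arbitrarily large stable networks of diameter $D$ with $\eta\le\theta/b_2+\varepsilon$.*

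*Proof.* (1) Take a shortest path $x_0,\dots,x_D$. By symmetry, assume that $x_1$ declines $x_{D-1}$. Counting its gains from the last three nodes of the path gives
$$a+2b_2\le b_{D-3}+b_{D-2}+b_{D-1}.$$
Hence $b_{D-3}\ge\tau'$.

Define the *shortfall* $s(x,w)$ as $\tau'-a$ for adjacent nodes, and $\tau'-b_{l(x,w)}$ otherwise. It can be positive only for links and for *remote* pairs, meaning pairs at distance at least $D-2$. It suffices to show that the total shortfall is at most $O(b_2(n^2/D+n^{3/2}))$.

**Remote pairs.** Fix $x$, and let $Y$ be the set of remote nodes that it declines. Linking to $y\in Y$ would bring every node within distance $D-4$ of $y$ to within distance $D-3$ of $x$. Since $\Delta(x,y)\le0$, the positive shortfalls $s(x,w)$ of the remote nodes in this ball sum to at most
$$\max\{b_{l(x,y)},\tau'\}-a\le b_2.$$

Choose a maximal subset of $Y$ with mutual distances greater than $D-4$. Its balls of radius $D-4$ cover $Y$. Its balls of radius $\lfloor D/2\rfloor-2$ are disjoint, and each contains at least $\lfloor D/2\rfloor-1$ nodes. So the positive shortfalls from $x$ to $Y$ sum to $O(b_2n/D)$. Every remote pair has an end that declines the other, so remote pairs contribute at most $O(b_2n^2/D)$.

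**Links.** Fix $x$. For a neighbor $z$, let $P_z$ be the set of nodes to which every shortest path from $x$ begins with $xz$. These sets are disjoint, and $P_z$ contains $z$. It consists of exactly the nodes that move farther from $x$ when $xz$ is deleted.

Suppose that $xz$ lies on a cycle of length at most four, and that $P_z$ lies within distance $D-5$ of $x$. After deleting $xz$, every node of $P_z$ is at distance between $2$ and $D-3$, and so is worth at least $\tau'$. Stability gives $\sum_{w\in P_z}s(x,w)\le0$.

Few links remain. If $P_z$ contains a node at distance at least $D-4$, it contains at least $D-4$ nodes of a shortest path to it. This happens for at most $n/(D-4)$ neighbors of $x$. The links on no cycle of length at most four form a graph without 4-cycles, so there are $O(n^{3/2})$ of them [12]. Each remaining link has shortfall at most $b_2$, and (1) follows.

(2) For small $\varepsilon_0>0$, choose
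$$\theta+\varepsilon_0<b_D<\dots<b_3<\theta+\varepsilon_0(1+1/D).$$
Take a $k$-star with $k$ leaves at each center. Stretch two legs at different centers to $\lceil(D-1)/2\rceil$ and $\lfloor(D-1)/2\rfloor$ nodes. The diameter is $D$, and Lemma 5 gives stability for large $k$. Almost all pairs are at distance three, so the efficiency tends to $b_3/b_2$. ∎

### 3.4 Formation from a Single Node

**Theorem 5.** *Let $\gamma=0$, with any entry factor $c_0$. If $(g_n)$ is formed uniquely from a single node, then $W(g_n)\ge W(T_n)$ for every $n$. If the parameters lie in the window, then $(g_n)$ is the star or the 2-star topology.*

*Proof.* Outside the window, apply Theorem 1. The classification inside the window is proved in the Appendix.

The star is optimal. The 2-star has
$$p_1+p_3=n-1+\lfloor(n-2)^2/4\rfloor=\lfloor n^2/4\rfloor.$$
It therefore has as many pairs at distance two as $T_n$. Each of its other pairs is worth at least $a$, because $b_3\ge a$. ∎

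The bound is attained, since $T_n$ itself is formed uniquely under the conditions of [6, Theorem 3].

### 3.5 Intuition Behind the Results

A pair contributes little to welfare if it is adjacent or distant. Stability limits adjacent pairs because nodes drop redundant links. It usually limits distant pairs too, since a link to a distant node also brings that node's neighbor closer.

At diameter three, the neighbor may already be at distance two. A new link then brings only one node closer, and two poorly connected agents may have no reason to meet. The $k$-star and the network in Theorem 2 place almost every pair in this position.

## 4 Discussion and Future Work

The Turán efficiency computed in [6] is, asymptotically, a guarantee for all stable networks of diameter other than three. The exception is real at every rent level. Without rents, it cannot be formed uniquely from a single node. In particular, the near-$k$-stars proposed for study in [6] cannot be formed in this way if their welfare is below that of $T_n$.

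Three questions remain open here. We have not proved Theorem 5 for positive rents inside the window. We have not found the best constant for a fixed diameter $D\ge6$. Finally, when $b_3\ge\tau$, our lower bounds need not be tight for each individual choice of parameters.

## References

1. N. Baumann and S. Stiller. The price of anarchy of a network creation game with exponential payoff. *SAGT*, 2008.
2. F. Bloch and M. O. Jackson. The formation of networks with transfers among players. *J. Economic Theory* 133, 2007.
3. L. Caccetta and R. Häggkvist. On diameter critical graphs. *Discrete Mathematics* 28, 1979.
4. J. Corbo and D. Parkes. The price of selfish behavior in bilateral network formation. *PODC*, 2005.
5. E. D. Demaine, M. Hajiaghayi, H. Mahini and M. Zadimoghaddam. The price of anarchy in network creation games. *ACM Trans. Algorithms* 8(2), 2012.
6. S. Dhamal and Y. Narahari. Sufficient conditions for formation of a network topology by self-interested agents. arXiv:1201.1676, 2012.
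7. S. Dhamal and Y. Narahari. Formation of stable strategic networks with desired topologies. *Studies in Microeconomics* 3(2):158–213, 2015.
8. S. L. Feld. Why your friends have more friends than you do. *American J. Sociology* 96, 1991.
9. Z. Füredi. The maximum number of edges in a minimal graph of diameter 2. *J. Graph Theory* 16, 1992.
10. S. Goyal and F. Vega-Redondo. Structural holes in social networks. *J. Economic Theory* 137, 2007.
11. M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. *J. Economic Theory* 71, 1996.
12. T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3, 1954.

## APPENDIX

**Classification in Theorem 5.** *Let $\gamma=0$ and $0<a\le b_3<\tau$. A topology formed uniquely from a single node is the star or the 2-star.*

*Proof.* Call two nodes *far* if they are at distance three. Put $\kappa=a+b_2-b_3-b_4>0$. We use four facts.

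**Entry.** Every target accepts an entrant. Suppose that the diameter is at most three, and let $f_t$ count the nodes far from $t$. Up to a constant, the entrant's utility at $t$ is $-(c_0-b_2+b_3)d_t-(b_3-b_4)f_t$. So it minimizes the *score*
$$\rho d_t+f_t,\qquad \rho=\frac{c_0-b_2+b_3}{b_3-b_4}.$$
Growth is assumed to continue, so any minimizer can be chosen.

**Addition.** Suppose that every node is within distance three of $x$. Let $J(x,y)$ count the nodes far from $x$ among $y$ and its neighbors. Then
$$\Delta(x,y)=a-b_2+J(x,y)(b_2-b_3).$$
This is negative for $J=0$, equals $a-b_3$ for $J=1$, and is positive for $J\ge2$.

**Deletion.** If there is no cycle of length at most four, deleting a link loses at least $a$ for a bridge, and at least $\kappa$ otherwise. If $a=b_3$, no deletion is profitable in a triangle-free network.

**Some stable networks when $a<b_3$.** Label $C_5$ by $0,\dots,4$. Let $\Theta$ be $C_5$ together with a path $0,x,z,2$. The only far pairs of $\Theta$ are $\{x,3\}$ and $\{z,4\}$.

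Start with $C_5$ or $\Theta$, and attach any number of leaves to nodes $0$ and $1$. The result is stable. Indeed, nodes $0$ and $1$ have no far nodes, so they refuse all links. Every node has $J\le1$ towards a leaf, and so refuses it. For any other missing link, $J\le1$ as in the original graph. No deletion is profitable.

We now follow the process. The first three nodes form a path.

**Case $\rho\le0$.** The center of a star has minimum score, and stars are stable. Some run produces only stars, so uniqueness forces the star topology.

**Case $0<\rho\le1$.** The fourth node forms a path, which is a 2-star. Every 2-star is stable, since its centers have $J=0$ and two leaves have $J\le1$ in both directions.

Suppose that the centers have $m_1\le m_2$ leaves. The first center has score $\rho(m_1+1)$. This is no larger than the score of the other center, or the leaf scores $\rho+m_1$ and $\rho+m_2$. Some run produces only 2-stars, so uniqueness forces that topology.

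In the remaining cases $\rho>1$, and we find two runs with nonisomorphic stable outcomes of the same size. The fourth and fifth nodes extend the path. An end of the five-node path gains $\kappa$ by linking to the other end. Its other two possible links give $\kappa$ and $a-b_4<\kappa$. So it can close the cycle, and $C_5$ is stable. The sixth node $x$ attaches, say, to $0$.

**Case $\rho>1$, $a=b_3$.** Node $x$ can link to $2$, since $J(x,2)=2$ is maximal and $J(2,x)=1$. The result is triangle-free with diameter two, and so is stable. Nodes $1$ and $3$ are both optimal targets for the next entrant $y$.

- If $y$ attaches to $3$, its best response is to link to $0$, with $J(y,0)=3$. Node $0$ accepts. The result is triangle-free with diameter two, and so is stable.
- If $y$ attaches to $1$, linking to $3$ is a best response, with $J(y,3)=2$. Node $3$ accepts. The result is triangle-free and has the single far pair $\{x,y\}$. It is stable and has diameter three.

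Thus uniqueness fails at seven nodes.

If instead $a<b_3$, the cycle with leaf $x$ is stable. Node $0$ has score $3\rho$, nodes $1,4$ have score $2\rho$, nodes $2,3$ have score $2\rho+1$, and $x$ has score $\rho+2$.

**Case $\rho\ge2$, $a<b_3$.** The next entrant $z$ can attach to $x$.

- Suppose that $z$ moves first. Linking to $2$ or $3$ gives it utility $2a+3b_2+b_3$, while any other new link gives $2a+2b_2+2b_3$. Node $2$ accepts, gaining $\kappa$. This yields the stable network $\Theta$.
- Suppose that $x$ moves first. Linking to $2$ is a best response, with $J(x,2)=2$, and node $2$ gains $\kappa$. Node $0$ now has no far node and lies in no triangle, so no move gains it more than $b_3-a$. Deleting its link to $1$ gains exactly this amount. The result is a 5-cycle with leaves at two adjacent nodes, which is stable.

These outcomes have eight and seven links, respectively. Uniqueness fails at seven nodes.

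**Case $1<\rho<2$, $a<b_3$.** The next entrant $y$ can attach to $1$, giving a stable network. Nodes $0,1$ now have score $3\rho$, nodes $2,4$ have score $2\rho+1$, node $3$ has score $2\rho+2$, and both leaves have score $\rho+3$. So the next entrant $z$ can attach to $2$.

Each of $1,2,3,4,y$ has $J\le1$ towards $x$ and refuses it. Both $x$ and $z$ gain at least $\kappa$ by linking. Thus $x$ can link to $z$, giving $\Theta$ with a leaf at $1$, which is stable.

Nodes $0,1,2$ now have score $3\rho$, the leaf has score $\rho+4$, and all other nodes have score $2\rho+2$. The ninth node can therefore attach to either $0$ or $1$. Both outcomes are stable, but the two leaves share a neighbor in only one of them. Uniqueness fails at nine nodes. ∎
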